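# Nearly Sharp Accuracy Limits for Sine Fitting Using Quantized Data: the Random Parameter Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a factor $N^\epsilon$, how accurately a sine wave of known frequency can be measured from $N$ quantized samples with roughly equally spaced phases. The converter has known transition levels, code widths within 50% of $\Delta$, no overload, and Gaussian input noise of known standard deviation $\sigma\ge0$. Phase, offset and amplitude $A$ are uniformly distributed, the last over a specified range of at most one octave. Both $N$ and $A/\Delta$ exceed fixed constants. It is shown that the maximum likelihood fit has mean square error of order at most
$$\Delta^2N^{-2+\epsilon}+\sigma\Delta/N+\sigma^2/N .$$
If $\sigma$ does not exceed the width of the amplitude range, no estimator improves on this order with $\epsilon=0$, even with signal-independent dither. The constants do not depend on the resolution, and no statistical model of the quantization error is used. For an ideal converter with coherent sampling and random phase and offset, the exact order of the error in probability is also found at each fixed amplitude. The proof rests on the Guth–Wang–Zhang estimate for the light cone.

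## I. Introduction

The noise model of quantization assigns the variance $2(\sigma^2+\Delta^2/12)/N$ to the least squares (LS) estimate of a sine wave amplitude. Carbone and Schoukens [1] showed that this prediction can be far too optimistic. Without input noise, LS has a bias that no record length removes. Their analysis raises a more basic question: how much of the error is due to LS, and how much is information that the converter has destroyed?

### A. Optimal Estimation and Quantization

An output code confines the input to an interval. When noise is weak, the most informative samples are those that fall close to a transition level, because a small change in the signal would change their codes. LS ignores this structure, while maximum likelihood (ML) uses it.

The attainable accuracy therefore depends on how many samples fall close to a level. This is a lattice point problem with two large parameters, $N$ and $A/\Delta$. In the testing of analog-to-digital converters (ADCs) [2], both are typically in the thousands. Neither can be held fixed while the other tends to infinity.

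### B. The State of the Art

Cramér–Rao bounds for quantized noisy sine waves are given in [3], [4], and ML fitting is applied to ADC testing in [5]. An estimator that uses known transition levels to remove most of the LS bias is proposed in [6]. Classical efficiency theory holds $\sigma>0$ and $\Delta$ fixed as $N\to\infty$. It does not cover vanishing noise.

For $\sigma=0$, Thao and Vetterli [7] proved that estimates reproducing the observed codes have mean square error (MSE) $O(N^{-2})$, for periodic bandlimited signals with enough level crossings. Lower bounds of that order are given in [8], [9]. The constant in [7] depends on the signal and the quantizer. The argument locates crossings to within one sampling interval, during which a sine wave can move by about $2\pi A/N$. The resulting scale $A^2/N^2$ improves on the noise model only when $N$ exceeds roughly $(A/\Delta)^2$, which is about $10^9$ for a 16-bit ADC.

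The much smaller scale $\Delta^2/N^2$ appears in the work of Rangan and Goyal [10] and of Powell and Whitehouse [11]. Their upper bounds assume independent uniform errors, as produced by subtractive dither, and random measurement vectors. An ordinary sine wave record has neither property.

### C. The Main Results

It is proved here that the scale $\Delta^2/N^2$ is reached, up to $N^\epsilon$, with deterministic sampling and no dither. No relation between $N$ and $A/\Delta$ is required. The analysis covers all noise levels, unequal code widths, and a fixed number of unknown harmonics. Table I summarizes the results. Section III states them, and the Appendices contain the proofs.

**Table I. Smallest attainable MSE under Assumptions 1–4, with $N\ge N_0$ and $M\ge M_0\Delta$. $W$ is the width of the amplitude range.**

| Noise level | Order of the MSE | ML attains it within |
|---|---|---|
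| $0\le\sigma\le\Delta N^{-1+\epsilon}$ | $\Delta^2/N^2+\sigma\Delta/N$ | a factor $C_\epsilon N^\epsilon$ |
| $\Delta N^{-1+\epsilon}\le\sigma\le\Delta$ | $\sigma\Delta/N$ | a factor $C_\epsilon$ |
| $\Delta\le\sigma\le W$ | $\sigma^2/N$ | a factor $C$ |

## II. System Model and a Motivating Example

The input signal is
$$s_x(\theta)=d-A\cos(\theta+\varphi)+g(\theta),\tag{1}$$
where $g$ contains the harmonics of orders $2,\dots,D$. The unknown vector $x\in\mathbb R^n$, $n=2D+1$, lists the coefficients of $\cos\theta,\sin\theta,1,\cos2\theta,\sin 2\theta,\dots$. The case $D=1$, $g=0$ is the three-parameter sine fit of [2]. The converter returns the codes
$$y_j=k\quad\text{if}\quad T_k\le s_x(\theta_j)+\sigma\nu_j<T_{k+1},\qquad j=0,\dots,N-1.\tag{2}$$

Consider an ideal mid-tread quantizer with $\sigma=0$. If the quantization errors were independent and uniform, the probability that no sample lies within $\delta$ below a level would be $(1-\delta/\Delta)^N$. This suggests an accuracy of order $\Delta/N$.

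The suggestion can fail completely. Take $g=d=\varphi=0$ and any $N$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $A$ for which every $A\cos\theta_j$ is closer than $\Delta/4$ to a multiple of $\Delta$. All amplitudes in $[A-\Delta/4,A+\Delta/4]$ then produce the same record.

Thus no worst-case error bound that is uniform in the resolution can decrease with $N$. Some averaging is necessary, and one must prove that poorly informative records are rare enough not to dominate the MSE.

## III. Maximum Likelihood Estimator of the Parameters of a Quantized Sine Wave

### A. Signal and System

- **(Assumption 1)** The sampling phases are known. When sorted around the circle, they satisfy $\pi/N\le\theta_{j+1}-\theta_j\le3\pi/N$, with $\theta_N=\theta_0+2\pi$.
- **(Assumption 2)** The levels $T_k$, $k\in\mathbb Z$, are known, and the code widths $w_k=T_{k+1}-T_k$ lie in $[\Delta/2,3\Delta/2]$. In particular, there is no overload.
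- **(Assumption 3)** The $\nu_j$ are independent standard Gaussian variables, independent of $x$, and $\sigma\ge0$ is known.

Coherent sampling, as in [1], gives $\theta_j=2\pi j/N$ after sorting. Assumption 1 also allows imperfect coherence.

Let $p_k(u)=\Pr(T_k\le u+\sigma\nu<T_{k+1})$. The ML estimate $\hat x$ is any maximizer over $\mathbb R^n$ of
$$L(x)=\prod_{j}p_{y_j}\big(s_x(\theta_j)\big).\tag{3}$$
This function is log-concave [12]. For $\sigma>0$ and $N\ge n$, it is continuous and vanishes at infinity, so a maximizer exists. For $\sigma=0$, the maximizers are the solutions of the linear inequalities (2). The amplitude estimate $\hat A=(\hat x_1^2+\hat x_2^2)^{1/2}$ satisfies $|\hat A-A|\le|\hat x-x|$.

### B. Statistical Assumptions

Fix a nominal amplitude $M$ and put $W=\min(M,N\Delta)$.

- **(Assumption 4)** The variables $\varphi$, $A$ and $d$ are independent and uniform on $[0,2\pi)$, $[M,M+W]$ and $[-W,W]$. If all code widths equal $\Delta$, then $d$ may instead be uniform on $[-\Delta/2,\Delta/2)$. The coefficients of $g$ are fixed, unknown, and at most $M$ in magnitude.

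The estimator does not use Assumption 4. Throughout, $c$ and $C$ denote positive constants that depend only on $D$, and $C_\epsilon$ depends only on $D$ and $\epsilon$. Define
$$\rho=\frac{\Delta}{N}+\sqrt{\frac{\sigma(\Delta+\sigma)}{N}}.\tag{4}$$

### C. ML-Based Estimation: Mean Square Error

**Theorem 1.** *There are $N_0$ and $M_0$, depending only on $D$, such that the following hold under Assumptions 1–4 whenever $N\ge N_0$ and $M\ge M_0\Delta$.*

*(a) For every $\epsilon>0$,*
$$E|\hat x-x|^2\le C_\epsilon\frac{\Delta^2}{N^{2-\epsilon}}+C\,\frac{\sigma\Delta+\sigma^2}{N}.\tag{5}$$

*(b) For every $t>0$,*
$$\Pr(|\hat x-x|\ge t\rho)\le C/t.\tag{6}$$

*(c) If $\sigma\le W$, every amplitude estimator $\tilde A$ satisfies $\Pr(|\tilde A-A|\ge c\rho)\ge1/8$. Hence*
$$E(\tilde A-A)^2\ge c\left(\frac{\Delta^2}{N^2}+\frac{\sigma\Delta+\sigma^2}{N}\right).\tag{7}$$
*Part (c) remains true if any dither sequence independent of $(x,\nu)$ is added before quantization, and the estimator is told the dither, $\varphi$, $d$ and $g$.*

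### D. ML-Based Estimation: Fixed Amplitude

In [1] the amplitude is fixed, the phase is random, and a random offset within one step is also considered. In that setting the order of the error in probability can be found exactly.

**Theorem 2.** *Let $D=1$, $\theta_j=2\pi j/N$ and $T_k=(k-\frac12)\Delta$, and let Assumption 3 hold. Let $\varphi$ and $d$ be independent and uniform on $[0,2\pi)$ and $[-\Delta/2,\Delta/2)$. There are absolute constants $N_0,M_0$ such that (6) holds for every $N\ge N_0$ and every fixed $A\ge M_0\Delta$.*

*Conversely, every amplitude estimator errs by at least $c\rho$, with probability at least $1/4$, at one of the two amplitudes $A$ and $A+2c\rho$.*

### E. Mathematical Modeling

In this subsection and in the Appendices, units are chosen so that $\Delta=1$. Fix $n$ disjoint closed arcs of positive length in $[\pi/6,\pi/3]$. They have two properties.

- **(F1)** There is $\kappa=\kappa(D)\in(0,1)$ such that, for every $v\in\mathbb R^n$, either $s_v\ge2\kappa|v|$ or $s_v\le-2\kappa|v|$ throughout one of the arcs.
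- **(F2)** On the middle half of each arc, $s_x$ sweeps an interval of length at least $cA$.

Indeed, a nonzero $s_v$ has at most $n-1$ zeros, so it has none on some arc. Compactness of the unit sphere gives (F1). Oscillation on a fixed arc is a norm on the signals (1) modulo constants, which gives (F2). Both properties are unchanged if all arcs are rotated by a common angle.

For an arc $I$ and a sign, let $Z$ be the number of indices $j$ such that $\theta_j\in I$ and
$$0<\pm\big(T_k-s_x(\theta_j)\big)\le\delta\quad\text{for some }k.\tag{8}$$
Call $x$ *$\delta$-regular* if $Z\ge c_0N\delta$ for all $n$ arcs and both signs. Here $c_0=c_0(D)>0$ is a sufficiently small constant.

**Proposition 3.** *Under the hypotheses of Theorem 1, for $0<\delta\le1/2$,*
$$\Pr(x\text{ is not }\delta\text{-regular})\le\min\left\{\frac{C}{N\delta},\ \frac{C_\epsilon N^\epsilon}{(N\delta)^2}\right\}.\tag{9}$$

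The second bound is the main step. The first is a variance estimate, and at $\sigma=0$ it would only give an MSE of order $1/N$. The second needs a fourth moment, although the signal has just three random parameters.

Curvature replaces the missing independence. As a function of these parameters, the contribution of sample $j$ to $Z$ is a plane wave in the direction $(\cos\theta_j,\sin\theta_j,1)$, and these directions lie on a circular cone. The connection between incidences of curves and Fourier analysis on this cone is central to Wolff's work [13]. The sharp inequality needed here is due to Guth, Wang and Zhang [14].

## IV. Results and Discussion

### A. Influence of Noise and Dither

The term $\Delta^2/N$ of the noise model is not a limit imposed by the converter. If $\sigma/\Delta\to0$ and $N\to\infty$, the right-hand side of (5) is $o(\Delta^2/N)$ for $\epsilon<1$, uniformly in the resolution.

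Added noise reduces the bias of LS [1]. For ML it brings essentially no benefit. By (5) and (7), signal-independent dither cannot lower the MSE by more than a factor $C_\epsilon N^\epsilon$, even if it is known exactly.

### B. Limits of the Analysis

The factor $N^\epsilon$ is not removed, and the constants are not evaluated. The results therefore give orders of magnitude and not numerical uncertainties. The MSE bound averages over the amplitude, while at a fixed amplitude only the bound in probability is proved. Both theorems need a random offset. Unknown frequency, unknown transition levels and unknown $\sigma$ are not treated.

## V. Conclusions

Under the hypotheses of Theorem 1 and for $\sigma\le W$, the smallest MSE of a sine fit has order $\Delta^2/N^2+\sigma\Delta/N+\sigma^2/N$, up to a factor $N^\epsilon$ in the first term. ML reaches this accuracy without dither, with constants independent of the resolution. The bias found in [1] and the $\Delta^2/N$ variance of the noise model can thus both be avoided by processing the same record differently.

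## Appendix A. Samples Near a Transition Level: Proof of Proposition 3

### 1. Localization

Fix an arc $I$ and a sign. Let $\mathcal J$ be the set of indices whose *cell* $[\theta_j,\theta_{j+1}]$ lies in $I$. For $N\ge N_0$, these cells cover the middle half of $I$.

It suffices to take $d$ uniform on $[-W,W]$. For a uniform quantizer, $Z$ is 1-periodic in $d$, so the other choice in Assumption 4 at most doubles the probability in (9).

The density of $(x_1,x_2,x_3)$ is at most $1/(MW^2)$, and its support is covered by $O(M/W)$ cubes of side $2W$. On each cube write
$$s(\theta)=s_0(\theta)+W\,z\cdot\gamma(\theta),\qquad\gamma(\theta)=(\cos\theta,\sin\theta,1),\qquad z\in B=[-1,1]^3,$$
where $s_0$ has degree at most $D$ and coefficients $O(M)$. This formula defines $s$ for all $z\in\mathbb R^3$. It is enough to bound the Lebesgue measure of those $z\in B$ for which $A\ge M$ and $Z<c_0N\delta$.

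For a Schwartz function $h$ on $\mathbb R$, put $h^*(u)=\sum_kw_kh(u-T_k)$. For every unit interval $V$,
$$\Big|h^*(u)-\int h\Big|\le\tfrac32\|h'\|_1,\qquad\int_V|h^*|\le C\|h\|_1,\qquad\int_V|(h^*)'|\le C\|h'\|_1.\tag{A.1}$$
The first inequality is the error bound for a Riemann sum. The other two hold because the intervals $V-T_k$ have bounded overlap. For $j\in\mathcal J$ define
$$f_j[h](z)=\begin{cases}h^*(s(\theta_j))-\int h,&N\le M,\\[1mm] N\displaystyle\int_{\theta_j}^{\theta_{j+1}}\big[h^*(s(\theta_j))-h^*(s(\theta))\big]\,d\theta,&N>M.\end{cases}\tag{A.2}$$

For every set $J\subset\mathcal J$ of consecutive indices,
$$\sum_{j\in J}|f_j[h](z)|\le C(1+|z|)\Big(1+\frac{W|J|}{N}\Big)\|h'\|_1.\tag{A.3}$$
If $N\le M$, then $W=N$, and this follows from the first part of (A.1). If $N>M$, then $W=M$, and the sum is at most $3\pi$ times the variation of $h^*\circ s$ over the cells of $J$. Their union splits into at most $2D+1$ intervals on which $s$ is monotone. Each has an image of length at most $CM(1+|z|)|J|/N$, so the last part of (A.1) gives (A.3).

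Changing $z_3$ by $1/W$ shifts $s$ by one unit. Hence, for every interval $V$ of length $1/W$,
$$W\int_V|f_j[h](z)|\,dz_3\le C\|h\|_1.\tag{A.4}$$

### 2. The Cone Estimate

Fourier transforms use the kernel $e^{-2\pi i\xi\cdot z}$, and *spectrum* means Fourier support. For an angle $\theta$ and $0<a\le1$, define the box
$$U(\theta,a)=\{z:\ |z\cdot\gamma(\theta)|\le a^2,\ |z\cdot\gamma'(\theta)|\le a,\ |z\cdot\gamma''(\theta)|\le1\}.$$
We have the identity
$$\gamma(\theta+\alpha)=\gamma(\theta)+\sin\alpha\,\gamma'(\theta)+(1-\cos\alpha)\,\gamma''(\theta).\tag{A.5}$$
Together with its derivatives, it shows that moving $\theta$ by $O(a)$ gives a comparable box. The following is Theorem 1.3 of [14], with space rescaled by $R$ and with their boxes replaced by these comparable ones.

**Theorem (Guth, Wang and Zhang).** *Let $R\ge1$, and let arcs $\omega$ of length $R^{-1/2}$ cover the circle with bounded overlap. Let $G=\sum_\omega G_\omega$, where $G_\omega$ has spectrum within distance 1 of $\{\xi R\gamma(\theta):\frac12\le\xi\le1,\ \theta\in\omega\}$. Then*
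$$\int|G|^4\le C_\epsilon R^\epsilon\sum_a\sum_\tau\sum_U\frac1{|U|}\Big(\int_U\sum_{\omega\in\tau}|G_\omega|^2\Big)^2.\tag{A.6}$$
*Here $a$ is dyadic in $[R^{-1/2},1]$. For each $a$, the arcs are partitioned into groups $\tau$ of aperture comparable to $a$, centered at angles $\theta_\tau$. The boxes $U$ tile $\mathbb R^3$ by translates of $U(\theta_\tau,a)$.*

### 3. Moments at a Single Scale

**Lemma A.1.** *Let $\psi$ be a Schwartz function with spectrum in $[\frac12,1]$ and $\|\psi\|_1+\|\psi'\|_1\le1$. Let $400/N\le\eta\le W$, and put $f_j=f_j[\psi(\cdot/\eta)]$. Then*
$$\int_B\Big|\sum_{j\in\mathcal J}f_j\Big|^2\le CN\eta,\qquad\int_B\Big|\sum_{j\in\mathcal J}f_j\Big|^4\le C_\epsilon N^\epsilon(N\eta)^2.$$

*Proof.* Put $R=W/\eta$, so that $1\le R\le N^2/400$. The function $f_j$ is bounded, and its spectrum lies in
$$\{\xi R\gamma(\theta):\ \tfrac12\le\xi\le1,\ \theta_j\le\theta\le\theta_{j+1}\}.$$
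Fix a Schwartz function $\chi$ on $\mathbb R^3$ with $|\chi|\ge1$ on $B$ and spectrum in the ball of radius $1/4$.

*Step 1: a local bound.* Let $R^{-1/2}\le a\le1$ and $\theta_*\in I$. Let $U$ be a translate of $U(\theta_*,a)$ with center $z_U$. Let $\mathcal J_1,\mathcal J_2,\dots$ be disjoint subsets of $\mathcal J$ whose cells lie within $O(a)$ of $\theta_*$. We claim that
$$\frac1{|U|}\int_U\sum_m\Big|\sum_{j\in\mathcal J_m}f_j\Big|^2\le C(1+|z_U|)^2N\eta.\tag{A.7}$$

Let $\zeta_0,\zeta_1,\zeta_2$ be the inner products of $z-z_U$ with $\gamma,\gamma',\gamma''$ at $\theta_*$. Put $\chi_U(z)=\chi(\zeta_0/a^2,\zeta_1/a,\zeta_2)$. Write a point in the spectrum of $\chi_Uf_j$ as $\mu_0\gamma+\mu_1\gamma'+\mu_2\gamma''$. By (A.5),
$$|\mu_0-\xi R|\le\frac1{4a^2}\le\frac R4,\qquad|\mu_1-\xi R\sin\alpha|\le\frac1{4a},$$
where $\frac12\le\xi\le1$ and $\theta_*+\alpha$ lies in the $j$th cell. Since $\alpha=O(a)$,
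$$\mu_1/\mu_0=\sin\alpha+O\big(1/(aR)\big).$$

Split $\mathcal J$ into runs $J$ of $\lceil N/(aR)\rceil$ consecutive indices, the last possibly shorter. Each full run spans an angle of at least $\pi/(aR)$, and $|\alpha|\le\pi/6$. The spectra belonging to different runs therefore have bounded overlap. Moreover, $W|J|/N\le1+\eta/a$. Plancherel's theorem and (A.3) give
$$\begin{aligned}\sum_m\int|\chi_U|^2\Big|\sum_{j\in\mathcal J_m}f_j\Big|^2&\le C\sum_{m,J}\int|\chi_U|^2\Big(\sum_{j\in J\cap\mathcal J_m}|f_j|\Big)^2\\&\le C\Big(1+\frac\eta a\Big)\int|\chi_U|^2(1+|z|)\,S(z)\,dz,\end{aligned}$$
where $S=\sum_m\sum_{j\in\mathcal J_m}|f_j|$.

The indices in $S$ lie among $O(Na)$ consecutive ones. Let $U'$ be any translate of $U$. By (A.3), the mean of $S$ over $U'$ is at most $C(1+|z_{U'}|)(1+Wa)$. Also, $U'$ is a union of segments of length $2a^2$ parallel to the $z_3$-axis. By (A.4), the same mean is at most $CNa\,\eta\,(1+1/(Wa^2))$.

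Sum over a tiling by such translates, using the rapid decay of $\chi$. The left-hand side of (A.7) is then at most $C(1+|z_U|)^2Q$, where
$$Q=\Big(1+\frac\eta a\Big)\min\Big\{1+Wa,\ N\eta\Big(a+\frac1{Wa}\Big)\Big\}.$$
The minimum is at most $2N\eta$: use its first entry if $Wa\le1$, and its second otherwise. Since $a\ge\sqrt{\eta/W}$ and $W\le N$,
$$\frac\eta a(1+Wa)\le\sqrt{W\eta}+W\eta\le2N\eta.$$
Thus $Q\le4N\eta$, which proves (A.7). The case $a=1$, $\mathcal J_1=\mathcal J$ gives the second moment.

*Step 2: the fourth moment.* Choose the arcs $\omega$ so that consecutive ones overlap by at least half their length. Each cell has length at most $3\pi/N\le R^{-1/2}/2$, so it lies in some $\omega$. Assign it to one such arc. Let $G_\omega$ be $\chi$ times the sum of the $f_j$ assigned to $\omega$. Then (A.6) applies, and we may take $\theta_\tau\in I$ for every group that contributes.

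The boxes have bounded diameter, so $\sup_U|\chi|^2\le C(1+|z_U|)^{-6}$. By (A.7),
$$\frac1{|U|}\int_U\sum_{\omega\in\tau}|G_\omega|^2\le C(1+|z_U|)^{-4}N\eta.\tag{A.8}$$
Summing over $\tau$ and $U$ at $a=1$ gives $\sum_\omega\int|G_\omega|^2\le CN\eta$. Now apply (A.8) to one factor of each square in (A.6). Each value of $a$ contributes at most
$$CN\eta\sum_\omega\int|G_\omega|^2\le C(N\eta)^2.$$
There are $O(\log N)$ values of $a$, and $R\le N^2$. Renaming $\epsilon$ completes the proof. ∎

### 4. Summation over the Scales

Put $K=N\delta$. We may assume $K\ge400$, since (9) is otherwise trivial. Fix a smooth nonzero $h_0$ with $0\le h_0\le1$, supported in $(-1,0)$ for the plus sign in (8) and in $(0,1)$ for the minus sign. Let $h=h_0(\cdot/\delta)$ and $F=\sum_{j\in\mathcal J}f_j[h]$.

The terms $h^*(s(\theta_j))$ in (A.2) contribute at most $CZ$ to $F$. We check that the subtracted terms total at least $cK$ when $z\in B$ and $A\ge M$. This is clear for $N\le M$. For $N>M$, let $I'$ be the middle half of $I$. By (F2) and $M\ge M_0$, the interval $s(I')$ contains the supports of at least $cM$ of the functions $h(\cdot-T_k)$. Since $|s'|\le CM$,
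$$N\int_{I'}h^*(s(\theta))\,d\theta\ge\frac{N}{CM}\int_{s(I')}h^*\ge cK.$$
For small $c_0$, it follows that
$$Z<c_0K\quad\Longrightarrow\quad|F|\ge cK.\tag{A.9}$$

Let $\beta$ be smooth and even, equal to 1 for $|\xi|\le2^{-1/2}$ and to 0 for $|\xi|\ge1$. Put $\beta_0=\beta$, and $\beta_m(\xi)=\beta(\xi)-\beta(\sqrt2\,\xi)$ for $m\ge1$. Define $\eta_m$, $q_m$ and $\psi_m$ by
$$\eta_m=2^{-m/2}W,\qquad q_m=\min\Big(\frac\delta{\eta_m},\frac{\eta_m}\delta\Big),\qquad q_m\hat\psi_m(\xi)=\frac\delta{\eta_m}\,\hat h_0\Big(\frac{\delta\xi}{\eta_m}\Big)\beta_m(\xi).$$
Because $\hat h_0$ decays rapidly, the $\psi_m$ are bounded in the Schwartz class, uniformly in all parameters. For $m\ge1$, each is twice the real part of a similarly bounded function with spectrum in $[\frac12,1]$. By telescoping,
$$h=\sum_{m\ge0}q_m\psi_m(\cdot/\eta_m).$$
This series and its derivative converge in $L^1$. By (A.3), $F$ decomposes accordingly.

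Let $F_1$ collect the term $m=0$ and all terms with $\eta_m\ge400/N$, and let $F_2=F-F_1$. By (A.3), the term $m=0$ is at most $C(\delta/W)(1+W)\le C$ on $B$. Also, $\sum_mq_m\sqrt{N\eta_m}\le C\sqrt K$. Lemma A.1 and Minkowski's inequality give
$$\int_B|F_1|^2\le CK,\qquad\int_B|F_1|^4\le C_\epsilon N^\epsilon K^2.$$
By (A.4),
$$\int_B|F_2|\le C\sum_{\eta_m<400/N}\frac{\eta_m}{\delta}\,N\eta_m\le\frac CK.$$
Markov's inequality now bounds the measure of $\{z\in B:|F|\ge cK\}$ by both $C/K$ and $C_\epsilon N^\epsilon/K^2$. Together with (A.9) and a union bound over arcs and signs, this proves Proposition 3. ∎

## Appendix B. Samples Near a Transition Level: Fixed Amplitude

In the setting of Theorem 2, rotate the arcs by $-\varphi$. Thus $Z$ counts the indices with $\theta_j+\varphi\in I$ that satisfy (8). The argument follows Kendall's use of Parseval's identity for randomly shifted lattices [15].

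**Lemma B.1.** *Under the hypotheses of Theorem 2, for $0<\delta\le1/2$, the probability that $x$ is not $\delta$-regular is at most $C/(N\delta)$.*

*Proof.* Put $K=N\delta$, and assume without loss of generality that $K\ge1$.

Suppose first that $K\ge4\pi A$. On each arc the signal is monotone, and by (F2) it crosses at least $cA$ complete windows (8). Each crossing takes a phase interval of length at least $\delta/A$. That interval contains at least $K/(2\pi A)-1\ge K/(4\pi A)$ samples. Hence $Z\ge cK$ always.

Now let $K<4\pi A$. Take $h$ as in Appendix A.4. Then $h^*$ is 1-periodic, and its Fourier coefficients satisfy $|H_k|\le\delta$ and $\sum_k|H_k|^2\le\delta$. Fix a smooth nonzero $\chi_I$ supported in $I$, with $0\le\chi_I\le1$. The variable
$$Y=\sum_j\chi_I(\theta_j+\varphi)\,h^*\big(d-A\cos(\theta_j+\varphi)\big)$$
satisfies $Y\le Z$ and $EY\ge cK$. Parseval's identity in $(\varphi,d)$ gives
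$$\operatorname{Var}Y=N^2\sum_{(m,k)\ne(0,0)}|H_k|^2|X_{m,k}|^2,\qquad X_{m,k}=\frac1{2\pi}\int\chi_I(\theta)\,e^{-i(2\pi kA\cos\theta+mN\theta)}\,d\theta.$$

On $I$ we have $\cos\theta\ge\frac12$ and $\pi\le2\pi\sin\theta\le\pi\sqrt3$. Apply van der Corput's estimates [16, Ch. VIII].

- If $k\ne0$ and $1\le mN/(kA)\le10$, the second derivative estimate gives $|X_{m,k}|^2\le C/(|k|A)$. For each $k$ there are at most $10|k|A/N$ such $m$.
- Otherwise, the derivative of the phase is monotone and has magnitude at least $c(|m|N+|k|A)$. Hence $|X_{m,k}|\le C/(|m|N+|k|A)$.

Therefore
$$\operatorname{Var}Y\le C\delta^2+CN^2\sum_{k\ne0}|H_k|^2\Big(\frac1N+\frac1{k^2A^2}\Big)\le C\Big(K+\frac{K^2}{A^2}\Big)\le CK.$$
Chebyshev's inequality completes the proof. ∎

## Appendix C. Likelihood Analysis: Proofs of Theorems 1 and 2

Let $P_x$ be the law of the record for a given $x$. For two laws, let $\mathrm{TV}$ be their total variation distance and $\mathrm{Aff}=\sum_y\sqrt{P(y)P'(y)}$ their Hellinger affinity. Affinity is multiplicative over independent samples, and
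$$\mathrm{TV}^2\le2(1-\mathrm{Aff})\le-2\log\mathrm{Aff}.\tag{C.1}$$
The upper bound follows the likelihood ratio method of Ibragimov and Has'minskii [17]. The lower bound is Le Cam's two-point argument.

### 1. Nearby Signals

**Lemma C.1.** *Fix $v\in\mathbb R^n$ and all components of $x$ except $d$. If $d$ is uniform on an interval of length at least 1, then*
$$E\,\mathrm{TV}(P_x,P_{x+v})\le C|v|/\rho.$$
*This remains true if arbitrary fixed numbers are added to the samples before quantization.*

*Proof.* Put $v_j=s_v(\theta_j)$, so that $|v_j|\le C|v|$. Use the same noise for both signals. The $j$th codes differ only if a level separates the two inputs. Averaged over $d$, this has probability at most $C|v_j|$. Thus $E\,\mathrm{TV}\le CN|v|$, which settles the case $\sigma=0$.

For $\sigma>0$, the Fisher information of one sample with input $u$ is
$$\mathcal F(u)=\sum_k\frac{p_k'(u)^2}{p_k(u)}=\frac1{\sigma^2}\sum_k\frac{E[\nu;\,y=k]^2}{p_k(u)}.$$
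By the Cauchy–Schwarz inequality, the $k$th term of the last sum is at most $E[\nu^2;\,y=k]$. Hence $\mathcal F\le\sigma^{-2}$.

For $\sigma\le1$, let $k_0$ be the code of $u$, and let $q(u)$ be the distance from $u$ to the nearest level. Then $p_{k_0}(u)\ge\Pr(0<\nu<\frac14)$ and $E[\nu;\,y=k_0]=-E[\nu;\,y\ne k_0]$. It follows that
$$\mathcal F(u)\le C\sigma^{-2}E\big[\nu^2;\ \sigma|\nu|\ge q(u)\big].$$
In a unit interval, the set where $q(u)\le\sigma|\nu|$ has measure at most $C\sigma|\nu|$. So, for every $\sigma>0$, the integral of $\mathcal F$ over a unit interval is at most $C/(\sigma(1+\sigma))$.

Applying Cauchy–Schwarz to $(\sqrt{p_k})'$ shows that inputs $u$ and $u+v_j$ satisfy
$$1-\mathrm{Aff}\le\frac{v_j^2}{8}\int_0^1\mathcal F(u+\lambda v_j)\,d\lambda.$$
The quantity $1-\mathrm{Aff}$ is subadditive over independent samples. Sum over $j$, average over $d$, and use (C.1) to obtain
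$$E\,\mathrm{TV}\le C|v|\sqrt{N/(\sigma(1+\sigma))}.$$
The smaller of the two bounds is at most $C|v|/\rho$. Neither bound is affected by fixed shifts of the samples. ∎

### 2. Separated Signals

**Lemma C.2.** *Let $t\ge1$, $r=t\rho$ and $\delta=\frac13\max(\sigma,\kappa r)$. Suppose that $\delta\ge\frac12$ or that $x$ is $\delta$-regular. Then $\mathrm{Aff}(P_x,P_{x'})\le e^{-ct}$ whenever $|x'-x|\ge r$.*

*Proof.* Put $v_j=s_{x'-x}(\theta_j)$. By (F1) and symmetry, we may assume that $v_j\ge2\kappa r$ on one arc. At least $cN\min(\delta,1)$ samples on this arc have a level above them at a distance $q\in(0,3\delta]$. Indeed, this holds for every sample if $\delta\ge\frac12$, and it follows from regularity otherwise.

For such a sample, $q\le\max(\sigma,v_j/2)$. Under the two signals, the probabilities of reaching that level differ by $\Pr(q-v_j\le\sigma\nu<q)$. If $v_j\ge2\sigma$, this interval contains $[-\sigma,0]$. Otherwise it has length $v_j$ and lies in $[-2\sigma,\sigma]$. In either case the difference is at least $c\min(1,r/\sigma)$, with $r/0=\infty$. By (C.1),
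$$-\log\mathrm{Aff}(P_x,P_{x'})\ge cN\min(\delta,1)\min(1,r^2/\sigma^2).\tag{C.2}$$

There are three cases.

- If $r\le\sigma$, the right-hand side of (C.2) is at least $cNr^2/(\sigma(1+\sigma))\ge ct^2$.
- If $\sigma<r\le4(1+\sigma)/\kappa$, it is at least $c\min(Nr,N)$. Since $\rho\ge(1+\sigma)/N$, we have $Nr\ge t$ and $N\ge\kappa t/4$.
- If $r>4(1+\sigma)/\kappa$, then $v_j\ge8(1+\sigma)$ throughout the arc. A level lies in the middle half of the interval between the two inputs. The affinity of each sample on the arc is then at most
$$2\Pr(\sigma\nu\ge v_j/4)^{1/2}\le e^{-v_j^2/(128\sigma^2)},$$
and it is zero if $\sigma=0$. Thus $-\log\mathrm{Aff}\ge cNr^2/\sigma^2\ge ct^2$. ∎

### 3. Upper Bounds

Keep the notation of Lemma C.2. Put $\Lambda(x')=L(x')/L(x)$, which is almost surely well defined. Let $r_0=\rho/t^3$, and let $\mathcal O$ be the convex hull of the points $\pm r_0e_i$, where $e_1,\dots,e_n$ is the standard basis.

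For any $x'$, we have $P_x(\Lambda(x')<\frac12)\le2\,\mathrm{TV}(P_x,P_{x'})$. By Lemma C.1, outside an event of probability $Ct^{-3}$, we have $\Lambda\ge\frac12$ at every vertex of $x+\mathcal O$. Log-concavity extends this to all of $x+\mathcal O$.

Suppose in addition that $|\hat x-x|\ge4r$. The point $\bar x$ at distance $4r$ from $x$ on the segment to $\hat x$ satisfies $\Lambda(\bar x)\ge1$. By log-concavity again, $\Lambda\ge\frac12$ on $\frac12(x+\bar x)+\frac12\mathcal O$. This set lies in the shell $r\le|x'-x|\le3r$, so
$$\int_{r\le|x'-x|\le3r}\sqrt{\Lambda(x')}\,dx'\ge c\,r_0^n.\tag{C.3}$$

Given $x$, the expectation of $\sqrt{\Lambda(x')}$ is $\mathrm{Aff}(P_x,P_{x'})$. If $x$ satisfies the hypothesis of Lemma C.2, the integral in (C.3) therefore has expectation at most $Cr^ne^{-ct}$. By Markov's inequality, (C.3) then has probability at most $Ct^{4n}e^{-ct}\le Ct^{-3}$. Thus, for every $t\ge1$,
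$$\Pr(|\hat x-x|\ge4t\rho)\le Ct^{-3}+\mathbf 1_{\{\delta<1/2\}}\Pr(x\text{ is not }\delta\text{-regular}).\tag{C.4}$$

Since $N\delta\ge\kappa t/3$, the first bound in (9) proves Theorem 1(b). Using Lemma B.1 instead proves the upper bound in Theorem 2.

For Theorem 1(a), note that $\delta\ge\kappa r/3$, so the last term of (C.4) vanishes for $r\ge3/(2\kappa)$. The second bound in (9) gives
$$E|\hat x-x|^2=32\int_0^\infty r\Pr(|\hat x-x|\ge4r)\,dr\le C\rho^2+C_\epsilon N^{\epsilon-2}\int_{1/N}^{3/(2\kappa)}\frac{dr}{r}.$$
The last integral is $O(\log N)$. Renaming $\epsilon$ proves (5). ∎

### 4. Lower Bounds

Condition on $\varphi$ and on any dither. Replacing $A$ by $A+2c\rho$ changes $x$ by a vector of length $2c\rho$. By Lemma C.1, for small $c$ the total variation distance between the two laws, averaged over $d$, is at most $1/2$.

Let $e(A)$ be the probability that $|\tilde A-A|\ge c\rho$ when the amplitude is $A$. No estimate can be closer than $c\rho$ to both $A$ and $A+2c\rho$. For fixed $\varphi$, $d$ and dither, the two error probabilities therefore sum to at least $1-\mathrm{TV}$. Averaging gives
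$$e(A)+e(A+2c\rho)\ge\tfrac12.\tag{C.5}$$
This proves the lower bound in Theorem 2.

If $\sigma\le W$, then $\rho\le3W$, and taking $c\le1/12$ ensures $2c\rho\le W/2$. Integrating (C.5) over $A\in[M,M+W/2]$ gives
$$\frac1W\int_M^{M+W}e(A)\,dA\ge\frac18,$$
which is Theorem 1(c). ∎
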